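# The Resolution Needed to Recover Latent Factors: Overcomplete Tensor Decomposition with Two Gaussian Factors and a Worst-Case Balanced Spatial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution tensor learning computes a CP decomposition on a coarse spatial grid and carries the factors to finer grids. We determine, up to at most a logarithmic factor, how coarse that first grid can be in the worst case. Consider an $n\times n\times d$ tensor with $K=\rho n$ components, where $d\le n\le K$. The two non-spatial factors are Gaussian. The spatial factor is any rank-$d$ matrix whose leverage scores agree up to a constant and which has no two parallel columns. We give a polynomial-time algorithm that recovers every component with high probability once $d\gtrsim\rho^2\min\{\rho,\log n\}$. Conversely, for $\rho\ge2$ and $\rho\le d-1<\rho^2$, the same class contains spatial factors for which no method can recover the components. For cubic tensors the algorithm reaches rank $\Omega(n^{3/2}/\sqrt{\log n})$. To our knowledge, published polynomial-time guarantees beyond rank $2n$ in this format need randomness or pairwise incoherence in all three factors.

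## 1. Introduction

A tensor latent factor model is useful to a domain expert only if the fitted factors are the ones that generated the data. Park et al. (2020) proposed a multiresolution method, MRTL, for finding such factors. It fits an unconstrained tensor on a coarse grid, decomposes it, and refines the factors on finer grids. Their experiments indicate that the coarse decomposition is what makes the final factors interpretable. Their theory treats strongly convex objectives and does not cover this step, and they leave the choice of grid to memory and time constraints.

This raises a basic question. *How many spatial cells must the coarse grid have before the latent factors are determined and can be found efficiently?*

Two features of spatial data make the question hard. First, the number of patterns can exceed every dimension of the coarse tensor, so the decomposition is overcomplete. Second, spatial patterns do not resemble independent random vectors. Neighboring shooting zones or ocean regions look almost identical on a coarse grid. Known algorithms for highly overcomplete tensors isolate components by using their near-orthogonality in every mode, and coarsening destroys that property.

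We answer the question when the non-spatial factors are Gaussian and the spatial factor is chosen adversarially in advance. The adversary must keep the leverage scores comparable and the columns non-parallel. It may otherwise cluster the patterns, place them along a curve, or make them exponentially close to one another.

Write $n$ for the size of the non-spatial modes, $d\le n$ for the number of coarse cells, and $K=\rho n\ge n$ for the number of components. In this model our contributions are the following.

- **Algorithm.** All components can be recovered in polynomial time from $d\gtrsim\rho^2\min\{\rho,\log n\}$ cells. The running time depends only polylogarithmically on the smallest angle between patterns. Polynomially small noise is tolerated if it is independent of the Gaussian factors (Theorem 5.1).
- **Finegraining.** One least-squares solve then recovers the spatial patterns at any finer resolution, with no assumption on their fine detail (Corollary 5.4).
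- **Lower bound.** Order $\rho^2$ cells are necessary in the worst case, whatever the running time (Theorem 5.5). The largest rank recoverable for all such spatial factors is therefore $n\sqrt d$, up to a factor $O(\sqrt{\min\{\rho,\log n\}})$.

## 2. Related Work

**Algebraic Decomposition.** Simultaneous diagonalization handles $K\le n$ and any third factor with non-parallel columns (Harshman, 1970; Leurgans et al., 1993). For generic factors, Koiran (2024) reaches $4n/3$ and Kothari et al. (2024) reach $(2-\varepsilon)n$. Subspace methods reach higher ranks but need $d\ge K$ (De Lathauwer, 2006; Johnston et al., 2023). Generic decompositions are unique up to rank of order $nd$ (Chiantini & Ottaviani, 2012). Our lower bound concerns worst-case spatial factors and is consistent with that result.

**Random and Incoherent Factors.** Anandkumar et al. (2014) and Li et al. (2016) assume pairwise incoherence in all three modes. For fully random cubic tensors, rank $n^{3/2}/\mathrm{polylog}\,n$ is attainable in the symmetric case (Ge & Ma, 2015; Ma et al., 2016; Ding et al., 2022) and in the asymmetric case (Kivva & Potechin, 2020). These are the closest earlier results. We retain their exponent while making one factor worst-case, and we cover every $d\le n$ above a constant. Wein (2023) gives low-degree evidence that $3/2$ is the best exponent in polynomial time. Jha et al. (2026) exceed it in subexponential time.

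**Multiresolution Methods.** Besides Park et al. (2020), coarse-to-fine schemes for CP models include those of De Sterck & Miller (2011) and Yang et al. (2021). Those schemes use coarse grids to accelerate or initialize an iteration, whereas we ask which grid suffices for global recovery.

**Techniques.** Our spectral step uses the partial-transpose rearrangement of Ge & Ma (2015) and Barak & Moitra (2016). Our bilinear equation is related to commuting extensions (Strassen, 1983; Koiran, 2024) and to normal forms (Telen & Vannieuwenhoven, 2022). Using fresh data in each iteration is standard in matrix recovery (Gross, 2011; Jain et al., 2013). Lemma A.1 adapts the moment arguments of Haagerup & Thorbjørnsen (1999) and Buchholz (2001).

## 3. A Tensor Model with Worst-Case Spatial Factors

### 3.1 Low Rank Model

At resolution $r$ the weight tensor is

$$\mathcal W^{(r)}=\sum_{i=1}^K a_i\otimes b_i\otimes c_i^{(r)}\in\mathbb R^{n\times n\times d_r}.$$

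The matrices $A=[a_i]$ and $B=[b_i]$ have independent $N(0,1/n)$ entries and are shared by all resolutions. The spatial factors are deterministic. We decompose at one resolution $r_0$, and write $\mathcal W$, $C=[c_i]$ and $d$ for the objects at that resolution.

An algorithm *recovers the factors to accuracy $\xi$* if it outputs unit vectors $\hat a_i,\hat b_i$ that, after a common permutation, are within $\xi$ of $\pm a_i/\|a_i\|$ and $\pm b_i/\|b_i\|$. The spatial factors then follow from Corollary 5.4.

### 3.2 Spatial Factors

**Definition 3.1 (Balance and separation).** A matrix $C\in\mathbb R^{d\times K}$ of rank $d$ is *$\kappa$-balanced* if

$$\frac{d}{\kappa K}\le c_i^\top(CC^\top)^{-1}c_i\le\frac{\kappa d}{K}\qquad\text{for all }i.$$

Its *separation* is the smallest sine of an angle between two columns of $(CC^\top)^{-1/2}C$.

The middle quantity is the leverage score of pattern $i$, and its average over $i$ is always $d/K$. Both notions are unchanged by an invertible transformation of the spatial mode. In particular, they are unchanged by any invertible smoothing kernel.

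## 4. Decomposing at a Coarse Resolution

Nearly parallel patterns make individual components ill-conditioned. The subspace spanned by all the vectors $b_i\otimes c_i$ remains well-conditioned. We therefore compute this subspace to high precision and separate the components only at the end.

**Notation.** We identify a tuple of matrices $X=(X_1,\dots,X_d)$ with the stacked matrix $\sum_sX_s\otimes e_s$. Put $X(x)=\sum_sx_sX_s$. The operator norms of its three unfoldings are

$$\|X\|=\Big\|\sum_sX_s^\top X_s\Big\|^{1/2},\quad\|X\|_{\rm row}=\Big\|\sum_sX_sX_s^\top\Big\|^{1/2},\quad\|X\|_{\rm sp}=\max_{\|x\|=1}\|X(x)\|_F.$$

The product $(V\otimes I)Z$ has blocks $V_sZ_t$, and $S$ denotes the swap of $s$ and $t$. We write $[X_{ts}]_{t,s}$ for a block matrix with block row $t$ and block column $s$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa$. Set

$$\mu=\frac\rho d+\frac{\log^3n}{n},\qquad\epsilon=\sqrt{\mu\rho}.$$

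### 4.1 Initialization

**Splitting and whitening.** Split the rows of $A$ and of $B$ into four equal blocks, $A^0,\dots,A^3$ and $B^0,\dots,B^3$, leaving out at most three rows. In the description and analysis of the algorithm, $n$ denotes the block size and each block is rescaled to have variance $1/n$. This changes only constants.

Transform the spatial mode so that the spatial unfolding of the $(0,0)$ block of $\mathcal W$ has Gram matrix $(K/d)I$. Write the transformed patterns as $\lambda_ic_i$, now with $\|c_i\|=1$. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $D_s=\mathrm{diag}(c_{1s},\dots,c_{Ks})$, so that $\sum_sD_s^2=I$. The slices of block $(p,q)$ are

$$T_s^{pq}=A^p\Lambda D_s(B^q)^\top.$$

Our targets are the tuples $V_\star=(B^1D_s)_s$, $U_\star=(A^1D_s)_s$ and $Z_\star=(D_s)_s$. The columns of $V_\star$ are the vectors $b_i^1\otimes c_i$.

**Spectral step.** Let $\hat V$ and $\hat U$ consist of the top $K$ left singular vectors of $[(T_s^{21})^\top T_t^{22}]_{t,s}$ and $[T_s^{12}(T_t^{22})^\top]_{t,s}$, respectively. By convex programming, find $V_0$ with

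$$\|V_0-\hat V\|\lesssim\epsilon,\qquad\|V_0\|_{\rm row}\lesssim\sqrt\rho,\qquad\|V_0\|_{\rm sp}\lesssim\sqrt{\mu n}.\tag{1}$$

Obtain $U_0$ from $\hat U$ in the same way.

**Linking step.** Compute

$$\tilde Z_s=\sum_tV_{0,t}^\top(T^{11}_s)^\top U_{0,t},\qquad\Sigma=\sum_s\tilde Z_s\tilde Z_s^\top,\qquad\hat Z=\tilde Z(\tilde Z^\top\tilde Z)^{-1/2}.$$

Then find $Z_0$ with

$$\|Z_0-\hat Z\|+\|Z_0-\hat Z\|_{\rm row}\lesssim\epsilon,\qquad\|Z_0\|_{\rm sp}\lesssim\sqrt{\mu n}.\tag{2}$$

The constants in (1) and (2) are chosen so that the suitably rotated targets satisfy these constraints with a factor two to spare.

### 4.2 Refinement

The matrices $D_s$ commute, so $(V_\star,Z_\star)$ solves the bilinear equation

$$\mathcal F(V,Z):=2^{-1/2}(I-S)(V\otimes I)Z=0.$$

Let $Y=((T_s^{31})^\top)_s=V_\star\Lambda(A^3)^\top$ and $R=V_0^+Y$, where $+$ denotes the pseudoinverse. We solve $\mathcal F(V,Z)=0$ and $VR=Y$ under the normalization $V_0^+V=I$, $Z_0^+Z=I$. Corrections $h=(\dot V,\dot Z)$ therefore lie in

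$$\mathcal E=\{h:V_0^\top\dot V=0,\ Z_0^\top\dot Z=0\}.$$

We use two linear maps:

$$J_{V,Z}h=2^{-1/2}(I-S)\big[(\dot V\otimes I)Z+(V\otimes I)\dot Z\big],$$

$$\mathcal M_{V,Z}\dot V=\Big(\sum_s\dot V_sZ_s,\ \ (V^\top\otimes I)S(\dot V\otimes I)Z\Big).$$

The first is the derivative of $\mathcal F$. The second measures the part of the error that this derivative can miss.

A *step* has a reference point $(V_1,Z_1)$, a radius $\eta$, a linear map $\mathcal L$ and a measurement $y$. It adds to the current pair $(V,Z)$ the minimizer over $h\in\mathcal E$ of

$$\|J_{V_1,Z_1}h+\mathcal F(V,Z)\|_F^2+\|\mathcal L\dot V-y\|_F^2.\tag{3}$$

It then clips the singular values of $V-V_1$ at $\eta$.

**Streaming steps.** Divide the columns of $Y$ and $R$ into $\lceil20\log n\rceil$ disjoint batches $Y_j,R_j$ of common size $m\asymp n/\log n$. Step $j$ uses the reference point $(V_0,Z_0)$, a radius that is a large constant times $\epsilon$, the map $\mathcal L=\mathcal M_{V_0,Z_0}$, and

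$$y=\mathcal L\Big(\frac nm(Y_j-VR_j)R_j^\top\Sigma^{-1}\Big).$$

**Batch steps.** These use $\mathcal L\dot V=\dot VR$ and $y=Y-VR$. After streaming, the reference point is the last streaming iterate and $\eta=1/n$. Without streaming, it is $(V_0,Z_0)$ and $\eta$ is a large constant times $\epsilon$.

> **Algorithm 1: Coarse decomposition and finegraining**
>
> Input: $\mathcal W$, $K$, $\kappa$, a lower bound $\delta$ on the separation, and the accuracy $\xi$.
>
> 1. Split and whiten. Compute $V_0,Z_0,\Sigma$ and set $(V,Z)=(V_0,Z_0)$.
> 2. If $\rho>\log n$, run the streaming steps.
> 3. Run $O(\log(n/\xi\delta))$ batch steps.
> 4. Draw standard Gaussian $x,x'\in\mathbb R^d$. Multiply $V$ by the eigenvectors of $Z(x)Z(x')^{-1}$ to estimate the vectors $b_i^1\otimes c_i$.
> 5. Solve linear systems for $A$ and then for $B$.
> 6. At any desired resolution, solve least squares for the spatial factor.

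## 5. Theoretical Analysis

The proofs are in Appendix A.

### 5.1 Convergence and Complexity

**Theorem 5.1.** For every $\kappa\ge1$ there are constants $c_0,c_1$ with the following property. Let $n\ge c_0$, $d\le n\le K$, $\rho=K/n$, and

$$d\ge c_0\,\rho^2\min\{\rho,\log n\}.\tag{4}$$

Fix any $\kappa$-balanced $C$ with separation at least $\delta>0$, any $\xi\in(0,1)$, and any tensor $\mathcal N$ with

$$\|\mathcal N\|_F\le\sigma_d(C)\,\xi\,(\delta/n)^{c_1},$$

where $\sigma_d(C)$ is the smallest singular value of $C$. Then draw the Gaussian factors $A,B$. With probability $1-O(1/n)$, Algorithm 1 applied to $\mathcal W+\mathcal N$ recovers the factors to accuracy $\xi$. It uses $\mathrm{poly}(n,\log(1/\xi\delta))$ real arithmetic operations, square roots included.

The proof rests on two lemmas. Both assume the hypotheses of the theorem with $\mathcal N=0$, and neither involves the separation. "With high probability" means with probability $1-O(n^{-10})$.

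**Lemma 5.2 (Initialization).** With high probability, (1) and (2) are feasible and there are orthogonal matrices $O_1,O_2$ with the following property. After replacing $V_0$, $Z_{0,s}$, $\Sigma$ by $V_0O_1^\top$, $O_1Z_{0,s}O_2^\top$, $O_1\Sigma O_1^\top$,

$$\|V_0-V_\star\|+\|Z_0-Z_\star\|+\|Z_0-Z_\star\|_{\rm row}+\|\Sigma-\Lambda^2\|\lesssim\epsilon.$$

The refinement commutes with these rotations, so we assume they have been made. The normalized solution that we seek is

$$\bar V=V_\star G^{-1},\qquad\bar Z_s=GD_sH,\qquad G=V_0^+V_\star,\qquad H=\big(Z_0^+(G\otimes I)Z_\star\big)^{-1}.$$

**Lemma 5.3 (Conditioning).** With high probability, every $h=(\dot V,\dot Z)\in\mathcal E$ satisfies

$$\|h\|_F\lesssim\|J_{V_0,Z_0}h\|_F+\|\mathcal M_{V_0,Z_0}\dot V\|_F,\tag{5}$$

$$\|h\|_F\lesssim\sqrt\rho\,\|J_{\bar V,\bar Z}h\|_F+\|\dot VR\|_F.\tag{6}$$

By (6), batch steps converge from an operator-norm error of order $\rho^{-1/2}$. By (5), streaming steps converge from a small constant error, at the price of splitting the data into $O(\log n)$ batches. This explains the minimum in (4).

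### 5.2 Finegraining

**Corollary 5.4.** Take $\xi\le1/n$ in Theorem 5.1. With probability $1-O(1/n)$, the following holds for every resolution $r$, every spatial factor at that resolution, and every estimate $\hat{\mathcal W}$ of $\mathcal W^{(r)}$. The least-squares fit $\sum_i\hat a_i\otimes\hat b_i\otimes\hat c_i$ to $\hat{\mathcal W}$ satisfies

$$\Big(\sum_i\|\hat a_i\otimes\hat b_i\otimes\hat c_i-a_i\otimes b_i\otimes c_i^{(r)}\|_F^2\Big)^{1/2}\lesssim\|\hat{\mathcal W}-\mathcal W^{(r)}\|_F+\sqrt K\,\xi\,\|\mathcal W^{(r)}\|_F.$$

### 5.3 Necessary Resolution

**Theorem 5.5.** There is an absolute constant $\kappa$ with the following property. Suppose that $\rho\ge2$, $d\le n$ and $\rho\le d-1<\rho^2$. Then there is a distribution on $\kappa$-balanced matrices of positive separation such that, with independent Gaussian $A,B$, almost surely:

1. the true decomposition lies on a curve of distinct $K$-term decompositions of $\mathcal W$;
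2. the conditional law of the rank-one terms given $\mathcal W$ has no atoms.

Consequently, the best possible probability of recovery to accuracy $\xi$ tends to zero as $\xi\to0$.

## 6. Examples

**Translated patterns.** Let the patterns be $K$ equally spaced translates of one bump on a circle. Coarsen by keeping the Fourier frequencies $1,\dots,d/2$, with $d$ even and $4\le d<K$. Assume that the bump has nonzero coefficients at these frequencies. After a change of basis,

$$c_i=\big(\cos(2\pi fi/K),\ \sin(2\pi fi/K)\big)_{f\le d/2}.$$

This matrix is $1$-balanced and has inverse-polynomial separation. Its columns lie on a curve, and each has correlation above $1/2$ with order $K/d$ columns. Theorem 5.1 applies whenever $d\le n$ and (4) holds.

**Random fields.** Let the coarse patterns be independent centered Gaussian vectors with any common invertible covariance. Each leverage score then has a $\mathrm{Beta}(d/2,(K-d)/2)$ law. Hence $C$ is $2$-balanced with high probability once $d$ exceeds a large multiple of $\log n$. Taking $d=n$ covers fully Gaussian cubic tensors up to rank $\Omega(n^{3/2}/\sqrt{\log n})$.

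## 7. Conclusion and Future Work

For Gaussian non-spatial factors and worst-case balanced spatial factors, the coarse grid needs about $(K/n)^2$ cells. A polynomial-time algorithm meets this limit up to a factor $O(\min\{K/n,\log n\})$. After that one decomposition, every finer resolution is a linear problem.

Three questions remain open: removing the last factor, allowing widely varying leverage scores, and tolerating more than polynomially small noise. We have not optimized the constants or tested the algorithm numerically.

## Appendix A. Proofs

Condition (4) and $d\lesssim n$ give $\rho\lesssim\sqrt n$ and $\rho\lesssim\mu n$. By increasing $c_0$, we can make $\epsilon^2\min\{\rho,\log n\}$ smaller than any prescribed constant. Implicit constants do not depend on $c_0$. We take $\mathcal N=0$ until Section A.5.

We write $\circ$ for the entrywise product and $A\odot B$ for the matrix with columns $a_i\otimes b_i$.

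### A.1 Random Matrix Bounds

In this section $A,B$ are any two independent $n\times K$ matrices with $N(0,1/n)$ entries, and $E=A^\top A-I$. Standard Gaussian bounds give $\|A\|^2\lesssim\rho$ and $\max_i|E_{ii}|\lesssim\sqrt\mu$ with high probability. The same bounds hold for $B$.

**Lemma A.1.** Let $M_1,\dots,M_K$ be fixed matrices with a common number $p\le n^{10}$ of rows. Suppose that $\|M_i\|\le1$ and $\|\sum_iM_iM_i^\top\|\le\sigma^2n$, where $\log n\le\sigma^2n\le n$. Then, with high probability,

$$\big\|[E_{ij}M_i^\top M_j]_{i,j}\big\|\lesssim\sigma.$$

*Proof.* Call the block matrix $X$. Put $N_i=M_iM_i^\top$ and $K_0=\lceil\sigma^2n\rceil$. For even $q$,

$$\mathrm{tr}\,X^q=\sum_{i_1,\dots,i_q}E_{i_1i_2}\cdots E_{i_qi_1}\,\mathrm{tr}(N_{i_1}\cdots N_{i_q}).$$

In Wick's formula, subtracting $I$ removes exactly the pairings that contain a pair within one factor $E_{ij}$. Hence

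$$\mathbb E\,E_{i_1i_2}\cdots E_{i_qi_1}=\sum_\pi w_\pi\,\mathbf 1\{i\text{ is constant on the blocks of }\pi\}.$$

Here $\pi$ ranges over partitions of $\{1,\dots,q\}$, and the weights $w_\pi\ge0$ do not depend on $K$.

We claim that the sum of $N_{i_1}\cdots N_{i_q}$ over all $i$ constant on the blocks of $\pi$ has norm at most $K_0^{|\pi|}$. Give each non-singleton block its own auxiliary tensor factor $\mathbb R^K$. The sum is then a corner of a product of $q$ operators, one for each position:

- at a singleton, $\sum_iN_i$, of norm at most $K_0$;
- at the first and last positions of a larger block, $\sum_iN_i\otimes e_1e_i^\top$ and $\sum_iN_i\otimes e_ie_1^\top$, each of norm $\|\sum_iN_i^2\|^{1/2}\le\sqrt{K_0}$;
- at its other positions, $\sum_iN_i\otimes e_ie_i^\top$, of norm at most $1$.

This proves the claim.

Let $E_0$ be the analogue of $E$ for an $n\times K_0$ Gaussian matrix. Then

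$$\mathbb E\,\mathrm{tr}\,X^q\le p\sum_\pi w_\pi K_0^{|\pi|}=p\,\mathbb E\,\mathrm{tr}\,E_0^q.$$

Take $q=2\lceil15\log n\rceil\lesssim K_0$. The Gaussian singular value tail bounds give $\mathbb E\|E_0\|^q\le O(\sigma)^q$. Markov's inequality finishes the proof. ∎

Applying the lemma to the concatenations $[M_i\ M_i']$ gives the same bound for $[E_{ij}M_i^\top M_j']_{i,j}$, when both families satisfy its hypotheses.

**Whitening.** Condition on $B$ and take $M_i=b_i/2$. Since $\|B\|^2\lesssim\rho\lesssim\mu n$, with high probability

$$\|(A\odot B)^\top(A\odot B)-I\|\lesssim\sqrt\mu.\tag{7}$$

The Gram matrix used for whitening is therefore within constant factors of the original $CC^\top$ in the positive semidefinite order. Balance now gives $\lambda_i\asymp1$ and $\|C\|^2\lesssim K/d\lesssim\mu n$, where from here on $C$ has the whitened unit columns. The sines of the angles between these columns are $\gtrsim\delta$.

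We condition on $A^0,B^0$, which fixes $C$ and $\Lambda$, and we write $g=C^\top C$.

**The targets.** Let $V_\star=(BD_s)_s$. Then $V_\star^\top V_\star=g\circ B^\top B$, and the $(i,j)$ block of $(V_\star^\top\otimes I)S(V_\star\otimes I)$ is $\langle b_i,b_j\rangle c_jc_i^\top$. Apply Lemma A.1 first with $M_i=c_i$, and then with $M_i=c_i\otimes I$ and $M_i'=SM_i$. With high probability,

$$\|V_\star^\top V_\star-I\|+\|(V_\star^\top\otimes I)S(V_\star\otimes I)-Z_\star Z_\star^\top\|\lesssim\sqrt\mu.\tag{8}$$

Directly from the definitions,

$$\|V_\star\|_{\rm row}=\|B\|\lesssim\sqrt\rho,\qquad\|V_\star\|_{\rm sp}+\|Z_\star\|_{\rm sp}\lesssim\sqrt{\mu n},\qquad\|Z_\star\|=\|Z_\star\|_{\rm row}=1.\tag{9}$$

The same statements hold for $U_\star=(AD_s)_s$. In particular, $\|g\circ A^\top A\|\lesssim1$.

**Lemma A.2.** Let $Q=(Q_t)_t$ be a fixed tuple of matrices with $K$ rows and at most $n^{10}$ columns. With high probability,

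$$\big\|[BD_sQ_t]_{t,s}\big\|\lesssim\big\|[D_sQ_t]_{t,s}\big\|+\frac{\|Q\|_{\rm sp}}{\sqrt n}+\sqrt{\frac{\log^3n}{n}}\,\Big\|g\circ\sum_tQ_tQ_t^\top\Big\|^{1/2}.$$

*Proof.* We use the following theorem of Bandeira et al. (2023). Let $X$ be a centered Gaussian matrix whose dimensions are at most $p$. Put $\sigma^2=\max\{\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|\}$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then, with probability at least $1-e^{-u^2}$,

$$\|X\|\le2\sigma+O\big(\sqrt{v\sigma}\,\log^{3/4}p+vu\big).$$

For $p=n^{O(1)}$ this gives $\|X\|\lesssim\sigma+v\log^{3/2}n$ with high probability.

Our matrix is $X=\sum_jb_j\otimes X_j$, where $X_j$ has the entry $c_{js}(Q_t)_{jl}$ in row $t$ and column $(s,l)$. Therefore

$$\|\mathbb EX^\top X\|=\Big\|\sum_jX_j^\top X_j\Big\|=\big\|[D_sQ_t]_{t,s}\big\|^2,\qquad\|\mathbb EXX^\top\|=\frac1n\Big\|\sum_jX_jX_j^\top\Big\|=\frac{\|Q\|_{\rm sp}^2}{n}.$$

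Finally, $nv^2$ is the norm of the Gram matrix of the $X_j$, which is $g\circ\sum_tQ_tQ_t^\top$. ∎

**Lemma A.3.** Fix $A$ satisfying the bounds above, and let $U_\star=(AD_s)_s$. Fix $U$ with $\|U-U_\star\|\lesssim\epsilon$, $\|U\|_{\rm row}\lesssim\sqrt\rho$ and $\|U\|_{\rm sp}\lesssim\sqrt{\mu n}$. With high probability over $B$, the matrix

$$L(U)=[B\Lambda D_s(A^\top U_t-D_t)]_{t,s}$$

has norm $O(\epsilon)$.

*Proof.* Apply Lemma A.2 with $Q_t=\Lambda(A^\top U_t-D_t)$. For the first term,

$$[D_sQ_t]_{t,s}=(\Lambda\otimes I)\big[(U_\star^\top\otimes I)S(U\otimes I)-Z_\star Z_\star^\top\big],$$

which has norm $O(\epsilon)$ by (8). For the second, $\|Q\|_{\rm sp}\lesssim\|A\|\|U\|_{\rm sp}+\|C\|\lesssim\epsilon\sqrt n$. For the third,

$$\sum_tQ_tQ_t^\top\preceq2\Lambda\big(\|U\|_{\rm row}^2A^\top A+I\big)\Lambda.$$

Entrywise multiplication by $g\succeq0$ preserves this order, so $\|g\circ\sum_tQ_tQ_t^\top\|\lesssim\rho$. Since $\rho\log^3n/n\le\epsilon^2$, all three terms are $O(\epsilon)$. ∎

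### A.2 Initialization: Proof of Lemma 5.2

**Spectral step.** Take $A=A^2$, $B=B^1$ and $V_\star'=(B^2D_s)_s$. The matrix that defines $\hat V$ is $V_\star\Lambda^2V_\star'^\top+N$, where

$$N^\top=[B^2D_tQ_s]_{s,t},\qquad Q_s=\Lambda E\Lambda D_sB^\top.$$

We apply Lemma A.2 over $B^2$ and bound its three parameters.

First, $[D_tQ_s]_{s,t}$ equals $(\Lambda\otimes I)L(U)^\top$ with $U=(AD_s)_s$. Its norm is $O(\epsilon)$ by Lemma A.3.

Second, (7) shows that for unit $x$,

$$\|Q(x)\|_F\lesssim\|A\|\,\|A\Lambda Z_\star(x)B^\top\|_F+\|Z_\star(x)B^\top\|_F\lesssim\sqrt\rho\,\|C^\top x\|\lesssim\epsilon\sqrt n.$$

Third,

$$\sum_sQ_sQ_s^\top=\Lambda E\Lambda V_\star^\top V_\star\Lambda E\Lambda\preceq O(1)\,\Lambda E^2\Lambda\preceq O(1)\,\Lambda(\rho A^\top A+I)\Lambda.$$

The entrywise product of this matrix with $g$ therefore has norm $O(\rho)$.

Hence $\|N\|\lesssim\epsilon$. By (8), the signal term has $K$ singular values of constant order. Wedin's theorem gives $\|\hat V-V_\star O_1\|\lesssim\epsilon$ for an orthogonal $O_1$. By (9), $V_\star O_1$ is feasible for (1), and every feasible point is within $O(\epsilon)$ of it. The argument for $U_0$ is symmetric and supplies $O_2$. We now rotate so that $O_1=O_2=I$.

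**Linking step.** Take $A=A^1$ and $B=B^1$. The rotated $U_0$ is a function of $A^1,A^2,B^2$, so it is independent of $B^1$. Concatenating the slices of $\tilde Z$ horizontally gives

$$[\tilde Z_1\ \cdots\ \tilde Z_d]=V_0^\top\big(V_\star\Lambda[D_1\ \cdots\ D_d]+L(U_0)\big).$$

Lemma A.3 yields $\|\tilde Z-Z_\star\Lambda\|_{\rm row}\lesssim\epsilon$. The rotated $V_0$ is independent of $A^1$, so the same argument for the transposed slices yields $\|\tilde Z-Z_\star\Lambda\|\lesssim\epsilon$.

It follows that $\Sigma$ and $\tilde Z^\top\tilde Z$ are both $\Lambda^2+O(\epsilon)$. Multiplying every slice of a tuple on either side by a matrix $X$ increases each of the two norms by at most a factor $\|X\|$. Thus $\hat Z$ is within $O(\epsilon)$ of $Z_\star$ in both norms. By (9), $Z_\star$ is feasible for (2), and the lemma follows. ∎

As a consequence, $G$ and $H$ are $I+O(\epsilon)$. Hence $\|\bar V-V_0\|+\|\bar Z-Z_0\|_{\rm row}\lesssim\epsilon$. Moreover,

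$$\mathcal F(\bar V,\bar Z)=0,\qquad R=G\Lambda(A^3)^\top,\qquad\bar VR=Y.\tag{10}$$

### A.3 Conditioning: Proof of Lemma 5.3

Write $J_\star$ and $\mathcal M_\star=(\mathcal M',\mathcal M'')$ for the two maps at $(V_\star,Z_\star)$, and write $b_j$ for $b_j^1$.

**Two estimates.** We have $\|(\dot V\otimes I)Z\|_F\le\|\dot V\|_F\|Z\|_{\rm row}$ and $\|\sum_s\dot V_sZ_s\|_F\le\|\dot V\|_F\|Z\|$. As operators between Frobenius norms, it follows that

$$\|J_{V,Z}-J_{V',Z'}\|\lesssim\|V-V'\|+\|Z-Z'\|_{\rm row},\qquad\|\mathcal M_{V_0,Z_0}-\mathcal M_\star\|\lesssim\epsilon.\tag{11}$$

Also $J_\star$ and $\mathcal M_\star$ have norm $O(1)$.

Next, let $v=(v_s)_s\in\mathbb R^n\otimes\mathbb R^d$ and $\Gamma_{st}=\langle Z_s,Z_t\rangle$, so that $\|\Gamma\|=\|Z\|_{\rm sp}^2$. Then

$$\sum_l\|\mathcal M_{V,Z}(ve_l^\top)\|_F^2=\sum_{s,t}\Gamma_{st}\Big(\langle v_s,v_t\rangle+\sum_u\langle V_s^\top v_u,V_t^\top v_u\rangle\Big)\le\|Z\|_{\rm sp}^2\big(1+\|V\|_{\rm row}^2\big)\|v\|^2.$$

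At both $(V_0,Z_0)$ and $(V_\star,Z_\star)$, the bounds (1), (2) and (9) therefore give

$$\sum_l\|\mathcal M_{V,Z}(ve_l^\top)\|_F^2\lesssim\epsilon^2n\,\|v\|^2.\tag{12}$$

**Proof of (5).** Let $h$ be arbitrary. Put $X=(\dot V\otimes I)Z_\star$ and $X'=(V_\star\otimes I)\dot Z$. Then $\|J_\star h\|_F^2=\langle X+X',(I-S)(X+X')\rangle$. The terms of this expression satisfy

$$\langle X,(I-S)X\rangle=\|\dot V\|_F^2-\|\mathcal M'\dot V\|_F^2,$$

$$|\langle X,X'\rangle|\le\|V_\star^\top\dot V\|_F\|\dot Z\|_F,\qquad\langle SX,X'\rangle=\langle\mathcal M''\dot V,\dot Z\rangle,$$

and, by (8),

$$\langle X',(I-S)X'\rangle\ge\big(1-O(\sqrt\mu)\big)\|\dot Z\|_F^2-\|Z_\star^\top\dot Z\|_F^2.$$

Suppose that $\|V_\star^\top\dot V\|_F+\|Z_\star^\top\dot Z\|_F\lesssim\epsilon\|h\|_F$. Using $2|\langle\mathcal M''\dot V,\dot Z\rangle|\le2\|\mathcal M''\dot V\|_F^2+\frac12\|\dot Z\|_F^2$, we obtain

$$\|J_\star h\|_F^2+2\|\mathcal M_\star\dot V\|_F^2\ge\big(\tfrac12-O(\epsilon)\big)\|h\|_F^2.\tag{13}$$

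The supposition holds on $\mathcal E$ by Lemma 5.2. Now (11) gives (5).

**Proof of (6).** First suppose that $V_\star^\top\dot V=0$ and $Z_\star^\top\dot Z=0$. View column $l$ of $\dot V$ as an $n\times d$ matrix $v_l$. View column $l$ of $\dot Z$ as a list of vectors $z_{jl}\in\mathbb R^d$, $j\le K$. Define

$$M_l\big(\beta,(z_j)_j\big)=\beta\otimes c_l+\sum_jg_{jl}\,b_j\otimes z_j.$$

The adjoint $M_l^\top$ is the action of $\mathcal M_\star$ on column $l$. Hence $\|M_l\|\lesssim1$, and (12) gives $\|\sum_lM_lM_l^\top\|\lesssim\epsilon^2n$.

Contract the last index of column $l$ of $(I-S)(X+X')$ with $c_l$. The result is

$$v_l-M_l\theta_l+\sum_j\langle z_{jl},c_l\rangle\,b_j\otimes c_j,\qquad\theta_l=\big(v_lc_l,(z_{jl})_j\big).$$

Let $P$ be the orthogonal projection onto the complement of the range of $V_\star$. It fixes $v_l$ and annihilates the last sum. Thus the matrix $\Theta$ with columns $PM_l\theta_l$ satisfies

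$$\|\dot V-\Theta\|_F\le\sqrt2\,\|J_\star h\|_F,\qquad\sum_l\|\theta_l\|^2\le\|h\|_F^2.$$

The matrices $\lambda_lPM_l$ are independent of $A^3$. Lemma A.1 therefore shows that with high probability, simultaneously for all $\theta$,

$$\|\Theta\Lambda(A^3)^\top\|_F^2\ge\|\Theta\Lambda\|_F^2-O(\epsilon)\sum_l\|\theta_l\|^2.$$

Since $\|A^3\|\lesssim\sqrt\rho$, these inequalities give

$$\|\dot V\|_F\lesssim\|\dot V\Lambda(A^3)^\top\|_F+\sqrt\rho\,\|J_\star h\|_F+\sqrt\epsilon\,\|h\|_F.$$

By (13), $\|h\|_F\lesssim\|J_\star h\|_F+\|\dot V\|_F$. We absorb the term with $\sqrt\epsilon$ and use $P\dot V=\dot V$ to get

$$\|h\|_F\lesssim\sqrt\rho\,\|J_\star h\|_F+\|P\dot V\Lambda(A^3)^\top\|_F.\tag{14}$$

For any $K\times K$ matrices $X_1,X_2$, adding $(V_\star X_1,\ Z_\star X_2-(X_1\otimes I)Z_\star)$ to $h$ leaves the right side of (14) unchanged. Any $h$ can be made to satisfy the two orthogonality conditions by such an addition, of norm $O(\|V_\star^\top\dot V\|_F+\|Z_\star^\top\dot Z\|_F)$. So (14) also holds whenever this last quantity is $O(\epsilon\|h\|_F)$.

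Finally, take $h\in\mathcal E$ and put $h'=(\dot VG,\ (G^{-1}\otimes I)\dot ZH^{-1})$. Then $\|h'-h\|_F\lesssim\epsilon\|h\|_F$, so (14) applies to $h'$. We have the exact identities

$$J_{\bar V,\bar Z}h=(J_\star h')H,\qquad\dot VR=(\dot VG)\Lambda(A^3)^\top.$$

Substituting them proves (6). ∎

### A.4 Convergence

Let $h=(\dot V,\dot Z)=(\bar V-V,\bar Z-Z)\in\mathcal E$ be the current error. Bilinearity and (10) give

$$-\mathcal F(V,Z)=J_{V,\bar Z}h,\qquad Y-VR=\dot VR.$$

Suppose that the reference point satisfies $\|V_1-\bar V\|\le\eta$ and $\|Z_1-\bar Z\|_{\rm row}\le\eta$. Every iterate has $\|V-V_1\|\le\eta$, so (11) gives

$$\|J_{V_1,Z_1}h+\mathcal F(V,Z)\|_F\lesssim\eta\|h\|_F.\tag{15}$$

Clipping is the Frobenius projection onto an operator-norm ball that contains $\bar V$. It does not increase the error, and it preserves the constraint $V_0^\top(V-V_1)=0$.

**Streaming steps.** Condition on the initialization and on the earlier batches. The rows of $A^3$ in batch $j$ are still independent Gaussians. Define

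$$\Phi(X)=\mathcal L\big(\dot VG\Lambda\,X\,\Lambda G^\top\Sigma^{-1}\big).$$

Then $y$ is the average of $m$ independent copies of $\Phi(xx^\top)$, where $x\sim N(0,I_K)$.

Since $G\Lambda^2G^\top\Sigma^{-1}=I+O(\epsilon)$, the bias satisfies $\|\mathbb Ey-\mathcal L\dot V\|_F\lesssim\epsilon\|h\|_F$. The variance formula for Gaussian quadratic forms, followed by (12), gives

$$\mathbb E\|y-\mathbb Ey\|_F^2\le\frac2m\sum_{i,l}\|\Phi(e_ie_l^\top)\|_F^2\lesssim\frac{\epsilon^2n}{m}\|\dot V\|_F^2\lesssim\epsilon^2\log n\,\|h\|_F^2.$$

By (5), the least-squares problem (3) has smallest singular value $\Omega(1)$. Together with (15), this shows that the next error $h^+$ satisfies

$$\mathbb E\|h^+\|_F^2\le O(\epsilon^2\log n)\,\|h\|_F^2\le\tfrac14\|h\|_F^2.$$

The last inequality uses (4) in the case $\rho>\log n$. The initial error is $O(\sqrt K)$. By Markov's inequality, the error after all the batches is at most $1/n$ with high probability.

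**Batch steps.** After streaming we have $\eta=1/n$. Without streaming we have $\eta\lesssim\epsilon$, and (4) makes $\epsilon^2\rho$ small. In both cases the reference point meets the conditions for (15), and $\eta\sqrt\rho$ is as small as we wish.

By (11), inequality (6) then also holds with $J_{V_1,Z_1}$ in place of $J_{\bar V,\bar Z}$. So (3) has smallest singular value $\Omega(\rho^{-1/2})$. The measurement $y=\dot VR$ is exact. Hence (15) gives

$$\|h^+\|_F\le O(\eta\sqrt\rho)\,\|h\|_F\le\tfrac12\|h\|_F.$$

These steps may reuse $A^3$ because (6) holds uniformly in $h$.

### A.5 Proof of Theorem 5.1 and Corollary 5.4

**Extraction.** The batch steps reduce the error to $\xi(\delta/n)^c$, for any fixed $c$, in $O(\log(n/\xi\delta))$ iterations. At the exact solution,

$$\bar Z(x)\bar Z(x')^{-1}=G\,\mathrm{diag}\Big(\frac{\langle c_i,x\rangle}{\langle c_i,x'\rangle}\Big)G^{-1},\qquad\bar VGe_i=b_i^1\otimes c_i.$$

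With probability $1-O(1/n)$, we have $\|x\|\le n$ and $1/(nK)\le|\langle c_i,x'\rangle|\le n$ for all $i$. Given such an $x'$, the difference of any two eigenvalues is Gaussian with standard deviation $\gtrsim\delta/n$. A union bound shows that all eigenvalue gaps are at least $\delta/(nK)^2$ with probability $1-O(1/n)$.

The eigenvector matrix $G$ is well-conditioned. Standard perturbation bounds for simple eigenvalues therefore show that step 4 amplifies the error by at most $(n/\delta)^{O(1)}$.

This yields the columns of $V_\star$ up to scale, and hence the $c_i$. Applying the pseudoinverse of the estimated $V_\star$ to the part of $\mathcal W$ indexed by the rows of $B^1$ gives every full vector $a_i$ up to scale. Applying the pseudoinverse of the resulting estimate of $U_\star$ then gives every full vector $b_i$. Both systems are well-conditioned by (8). For large enough $c$, the accuracy is $\xi$.

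**Noise.** The tensor $\mathcal N$ is fixed before $A,B$ are drawn, so all the independence statements above remain true. For large $c_1$, its norm is a small fraction of the smallest singular value of the original spatial factor. The Gram matrix used for whitening is thus still correct up to constants.

After whitening, the noise has norm $\nu\lesssim n\xi(\delta/n)^{c_1}$. It changes the matrices of the spectral and linking steps by $n^{O(1)}\nu\le\epsilon$, so Lemma 5.2 persists. It adds $n^{O(1)}\nu$ to the root mean square error of each streaming measurement. It changes the map and the measurement of each batch step by $O(\nu)$.

Both contractions therefore hold with an additive term $n^{O(1)}\nu$, whose exponent does not depend on $c_1$. For large $c_1$, the resulting error is small enough for the hand-over to the batch steps and for extraction.

**Running time.** All matrices have size polynomial in $n$. The sets (1) and (2) are defined by operator-norm constraints and contain balls of inverse-polynomial radius. The ellipsoid method thus finds feasible points in polynomial time. The remaining operations are linear solves and singular value or eigenvalue computations. Each can be carried out to additive accuracy $\xi(\delta/n)^{O(1)}$ within the stated bound, and such errors enter the recursions as additive terms too. This proves Theorem 5.1. ∎

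**Finegraining.** Apply (7) to the full matrices $A,B$. The matrix whose columns are the normalized vectors $a_i\otimes b_i$ has all its singular values in $[1/2,2]$. After matching signs and order, the matrix with columns $\hat a_i\otimes\hat b_i$ differs from it by at most $2\sqrt K\xi\le1/4$ in operator norm. Neither matrix depends on the resolution. The perturbation bound for a well-conditioned least-squares problem gives Corollary 5.4. ∎

### A.6 Proof of Theorem 5.5

**Construction.** Divide the $K$ indices into $d-1$ groups whose sizes $m_p$ differ by at most one. The hypotheses give $2\le m_p\le n$ and

$$\sum_pm_p^2\ge\frac{K^2}{d-1}>n^2.$$

If $i$ is the $j$th member of group $p$, draw $\tau_i$ uniformly from $[(2j-2)/(2m_p),\,(2j-1)/(2m_p)]$ and set $c_i=e_p+\tau_ie_d$.

No two columns are parallel. The row space of $C$ is spanned by $\tau$ and the indicators of the groups. Let $\tilde\tau$ be $\tau$ centered within each group. Then $\|\tilde\tau\|^2\gtrsim K$, and the leverage score of column $i$ is

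$$\frac1{m_p}+\frac{\tilde\tau_i^2}{\|\tilde\tau\|^2}\asymp\frac dK.$$

So $C$ is balanced with an absolute constant.

**A curve of decompositions.** Let $A_p,B_p$ consist of the columns in group $p$, and let $\Delta_p$ be the diagonal matrix of the $\tau_i$ in that group. Slice $p<d$ of $\mathcal W$ is $A_pB_p^\top$. The last slice is $\sum_pA_p\Delta_pB_p^\top$.

Since $\sum_pm_p^2>n^2$, there are $m_p\times m_p$ matrices $X_p$, not all zero, with $\sum_pA_pX_pB_p^\top=0$. Each $\Delta_p$ has distinct eigenvalues. For small $t$ we therefore have a real-analytic diagonalization

$$\Delta_p+tX_p=G_p(t)\Delta_p(t)G_p(t)^{-1},\qquad G_p(0)=I.$$

The factors $A_pG_p(t)$, $B_pG_p(t)^{-\top}$ and $\Delta_p(t)$ reproduce every slice of $\mathcal W$. The contribution of group $p$ to the last slice has derivative $A_pX_pB_p^\top$. This is nonzero for some $p$, because $A_p$ and $B_p$ almost surely have full column rank. The rank-one terms thus move with nonzero velocity, which proves the first assertion.

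**No atoms.** The tuple $(a_ib_i^\top,\tau_i)_{i\le K}$ has a density on an analytic manifold, and $\mathcal W$ is an analytic function of it. Outside a null set, the differential of this function has locally constant rank. By the curve just constructed, it also has a nontrivial kernel. By the constant rank theorem, the function is locally a coordinate projection with fibers of positive dimension. Fubini's theorem then shows that the conditional law given $\mathcal W$ has no atoms.

Finally, $K\le n^2$, so the matrices $a_ib_i^\top$ are almost surely linearly independent. Together with $\mathcal W$, the directions of the $a_i$ and $b_i$ therefore determine the rank-one terms. The conditional law of these directions has no atoms either. The largest conditional mass of a ball of radius $\xi$ thus tends to zero, and dominated convergence gives the last assertion. ∎
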